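# Densities versus Probabilities: Lower Bounds for Dirac Delta Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clinicians read probabilities off a conditional density as areas under the curve. *Dirac Delta Regression* (DDR) builds this curve by regressing a kernel transform of the outcome, with bandwidth $h$, on the covariates at each outcome value. We prove lower bounds for DDR that hold for every regression procedure and every compactly supported kernel. Suppose that the density is twice differentiable in the outcome and $s$-Hölder in $p$ uniform covariates. Let $A$ bound both the worst-case integrated squared error and the smoothing term $h^4$. Let $B\le A$ be a polynomially small bound, no smaller than the minimax rate, on the worst-case squared error of the areas. Then $nA^{5/4}B^{p/(2s)}\gtrsim 1/\log n$, even after normalization, sharpening and cross-validation over polynomially many settings. Hence $A$ and $B$ cannot both be of minimax order. A fourth-order kernel attains this trade-off up to the logarithm, and a second bandwidth removes it. For the regression step alone with fixed $h\in[n^{-1/2},1/2]$, we also give two models in which sacrificing the density does not rescue the areas. The effective sample size is at most $n\sqrt h$ under bounded variation, and at most $nh$ with one relevant covariate among $p\ge h^{-2}$.

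**Keywords:** Conditional Density Estimation, Minimax Lower Bound, Plug-in Property, Randomized Clinical Trial

## 1. The Problem

A *randomized clinical trial* identifies the density $f(z|x)$ of the outcome under each treatment for a patient with covariates $x$. Strobl and Visweswaran (2019) introduced DDR to estimate this density. The algorithm regresses $K_h(z-Y)$ on the covariates for each $z$, where $K_h=h^{-1}K(\cdot/h)$. It then normalizes and sharpens the resulting curve. The authors bounded the integrated squared error of the regression step by $o_p(1)+Ch^4$ and left the choice of regressor to the user.

Treatment decisions however depend on *areas* under the curve. A patient wants to know the chance that an outcome will fall in a healthy range. The test of patient-specific effects that accompanies DDR likewise integrates the estimate. We therefore ask how accurate the curve and its areas can be when DDR receives the best possible regressor.

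Consider one covariate and two derivatives in each argument. The optimal squared errors are then $n^{-2/3}$ for the density and $n^{-4/5}$ for a probability. We will see that DDR with a compactly supported kernel and a bounded number of hyperparameter settings must choose between them. If its density error and $h^4$ are of order $n^{-2/3}$, then its probabilities also have worst-case error of order $n^{-2/3}$. Integration gains nothing. If its probabilities attain $n^{-4/5}$, then its density error or $h^4$ is at least of order $n^{-16/25}$.

> We determine the trade-off between densities and probabilities over Hölder classes, up to the logarithm of the number of hyperparameter settings. The lower bound allows any regressor and any compactly supported kernel. It holds even when an oracle selects the setting and performs the normalization and sharpening.

Section 3 defines the estimators and Section 4 states the trade-off. Section 5 treats two models in which one would most want a non-linear regressor. All proofs are in the Appendix.

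## 2. Related Work

Regression on a kernel transform of the outcome goes back to Fan et al. (1996). For classical kernel smoothers, it is well known that conditional densities and distribution functions call for different bandwidths (Li et al., 2013). Such calculations concern one particular smoother and do not exclude a better one. FlexCode (Izbicki and Lee, 2017) with a global basis and the pooled regression of Reisach et al. (2025) share information across outcome values, so our lower bounds do not apply to them.

Minimax rates for unrestricted estimators appear in Efromovich (2007), Li et al. (2022), Tang and Yang (2025) and Kunkel et al. (2026). Tang and Yang also construct an estimator that is nearly optimal for several losses at once. Bickel and Ritov (2003) named this kind of simultaneous optimality the *plug-in property*. Without covariates, a higher-order kernel suffices to obtain it for distribution functions. We show that this remedy fails for DDR.

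The closest lower bounds are the bias–variance inequalities of Low (1995) and Derumigny and Schmidt-Hieber (2023). Applied at each $z$, they suggest our trade-off for the regression step. They do not account for cross-validation, normalization or sharpening, which couple all outcome values non-linearly. We take the intuition that averaging removes noise but retains shrinkage from distributed estimation (Shamir et al., 2014; Zhang et al., 2015; Szabó and van Zanten, 2019). The subsamples there are independent, whereas those of DDR overlap, share all covariates and are selected by the outcome.

Table 1 summarizes our lower bounds.

| Model | Optimal error of a probability | Lower bound for DDR | Covers sharpening and shared tuning |
|---|---|---|---|
| Hölder, with density error and $h^4$ of optimal order | $n^{-2s/(2s+p)}$ | $n^{-4s/(5s+2p)}$, up to logarithms | ✓ |
| Bounded variation, $h\ge n^{-1/2}$ | $n^{-2/3}$ | $(n\sqrt h)^{-2/3}$ | |
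| One relevant covariate, $p\ge h^{-2}$ | $\min\{1,\frac{\log p}{n}\}$ | $\min\{1,\frac{\log p}{nh}\}$ | |

*Table 1: Orders of worst-case squared errors, for compactly supported kernels, $h\le 1/2$ and arbitrary regressors.*

## 3. Algorithm Design

### 3.1 Setup

We fix one treatment arm and observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$, with conditional density $f(z|x)$ on $\mathbb R$. We write $\varphi$ for the standard normal density, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[-1,1]$. Constants $c,C>0$ depend only on the model parameters $s,p,L$ and on the kernel of Section 3.4, and they may change between lines. Those in Theorem 4 are absolute. As in the original analysis of DDR, the regression is run at every $z$.

### 3.2 Local Estimators

The regression at $z$ sees all covariates, but it only sees the outcomes near $z$. Let $Y_i^{z,w}$ equal $Y_i$ if $|Y_i-z|<w$, and a blank symbol otherwise. Write $\mathbf Y^{z,w}$ for the vector of these censored outcomes.

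**Definition 1.** A *fit with window $w$* is a real-valued, jointly measurable function $g(z|x)$ of $z$, $x$, $X_1,\dots,X_n$, $\mathbf Y^{z,w}$ and an independent random seed. A *local estimator* starts from $M$ fits $g_1,\dots,g_M$ with windows $w_1,\dots,w_M$ and returns
$$\hat f(z|x)=a(x)g_{\hat\lambda}(z|x)+b(x)\qquad\text{or}\qquad \hat f(z|x)=\big(a(x)g_{\hat\lambda}(z|x)+b(x)\big)_+ .$$
The index $\hat\lambda$ and the numbers $a(x)>0$ and $b(x)$ may depend measurably on all of the data, the seed and the true $f$.

If $K$ vanishes outside $(-1,1)$, as the biweight and tricube kernels do, then any regression of $K_h(z-Y)$ on $X$ is a fit with window $h$. The regressor may vary with $z$ and tune itself on its own responses. The index $\hat\lambda$ represents cross-validation of the shared hyperparameters. Normalizing and sharpening at level $\eta\ge0$ turn $g$ into $(g/Z_1-\eta)_+/Z_2$ with normalizing constants $Z_1(x),Z_2(x)$. All three steps of DDR are thus covered.

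An exact Gaussian response reveals $|z-Y_i|$, so an unrestricted regressor could undo the localization. Our bounds cover the Gaussian kernel only when negligible responses are recorded as zero. For example, a cutoff of $n^{-10}$ gives window $5h\sqrt{\log n}$ when $h\ge1/n$.

### 3.3 Loss Functions

Over a class $\mathcal P$ of conditional densities, we define
$$R_{\rm den}=\sup_{f\in\mathcal P}\mathbb E\int\|\hat f(\cdot|x)-f(\cdot|x)\|^2\,d\mathbb P_X(x),$$
$$R_{\rm pr}=\sup_{f\in\mathcal P}\ \sup_{I}\ \mathbb E\int\Big|\int_I\big(\hat f(z|x)-f(z|x)\big)dz\Big|^2d\mathbb P_X(x),$$
where $I$ ranges over subintervals of $[-1,1]$. The first risk uses the loss of the DDR consistency theorem, and the second measures the areas. Note that $R_{\rm pr}\le2R_{\rm den}$. Our lower bounds use only the intervals $[-1,0]$ and $[0,1]$.

### 3.4 A Further Refinement

For the upper bounds, we fix a bounded symmetric kernel that vanishes outside $(-1,1)$ and has $\int K=1$ and $\int u^2K(u)du=0$. Split $[0,1]^p$ into $k^p$ equal cubes, and let $(e_l)$ be an orthonormal basis of the piecewise polynomials of degree less than $s$. DDR with series regression is
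$$\hat g_{h,k}(z|x)=\sum_l e_l(x)\,\frac1n\sum_{i=1}^n e_l(X_i)K_h(z-Y_i).$$
We can correct its areas with a second run that smooths more in the outcome and less in the covariates:
$$\tilde f=\hat g_{h,k_1}-K_H*\hat g_{h,k_1}+\hat g_{H,k_2},\qquad H\ge h,\quad k_2\ge k_1.\tag{1}$$
The convolution acts on $z$, so $\tilde f$ is a fit with window $2H$. The correction resembles twicing (Stuetzle and Mittal, 1979). Like the regression step of DDR, these estimates may take negative values.

## 4. Theory

We require the following smoothness condition.

**Assumption 1.** *$X$ is uniform on $[0,1]^p$. The density is twice continuously differentiable in $z$ with $|\partial_z^2f|\le L$, and $\|f(z|\cdot)\|_{C^s}\le L$ for all $z$.*

Here $s>0$, and the Hölder norm includes the supremum norm. We call this class $\mathcal H$. We take $L$ large enough that it contains the homoskedastic Gaussian models
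$$\mathcal G=\{\varphi(z-m(x)):\|m\|_{C^s}\le1\}.$$
The minimax orders of $R_{\rm den}$ and $R_{\rm pr}$ over $\mathcal H$ are the classical rates
$$\rho_n=n^{-4s/(5s+2p)}\qquad\text{and}\qquad r_n=n^{-2s/(2s+p)}\ll\rho_n,$$
respectively (see Appendix 7.2). Our main result needs only the Gaussian models.

**Theorem 1.** *There is $c>0$ with the following property. Let $r_n\le B\le A\le c\sqrt B$ and $\log(2M)\le cB^{-p/(2s)}$. If a local estimator with $M$ fits satisfies $R_{\rm den}\le A$, $R_{\rm pr}\le B$ and $\sup_f\mathbb E\,w_{\hat\lambda}\le w$ over $\mathcal G$, then*
$$n\,w\,A\,B^{p/(2s)}\ \ge\ \frac{c}{\log(2M)}.$$

Intuitively, probabilities with error $B$ require the regressions to track about $B^{-p/(2s)}$ features of the covariates without shrinking them. A window holds about $nw$ outcomes, so each feature adds $1/(nw)$ to the density error.

For DDR, we count $h^4$ toward the density error, as its consistency theorem does. Some such convention is necessary, since an arbitrary regressor with a very wide kernel could ignore its regression target.

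**Corollary 1.** *Run DDR with any regressor, any kernel vanishing outside $(-1,1)$ and any selection among $M$ settings. Let $r_n\le B\le A$ and $\log(2M)\le cB^{-p/(2s)}$. If $R_{\rm den}\le A$, $\sup_f\mathbb E\hat h^4\le A$ and $R_{\rm pr}\le B$ over $\mathcal G$, then*
$$nA^{5/4}B^{p/(2s)}\ge c/\log(2M).$$

For $M$ polynomial in $n$ and $n$ large, the two extremes are
$$A\lesssim\rho_n\ \Longrightarrow\ B\gtrsim\rho_n(\log 2M)^{-2s/p},\qquad\quad B\lesssim r_n\ \Longrightarrow\ A\gtrsim\Big(\frac{r_n}{\log 2M}\Big)^{4/5}\gg\rho_n .$$
Both lower bounds are sharp over $\mathcal H$, apart from the factor $\log(2M)$.

**Theorem 2.** *Under Assumption 1, the following hold with deterministic tuning.*

*(a) Let $\rho_n\le A\le1$ and $r_n\le B\le A$. The estimator (1) attains $R_{\rm den}\le CA$ and $R_{\rm pr}\le CB$ with window $w=2/(nAB^{p/(2s)})$.*

*(b) Let $r_n\le B\le\rho_n$ and $nA^{5/4}B^{p/(2s)}=1$. The estimator $\hat g_{h,k}$ attains $R_{\rm den}\le CA$ and $R_{\rm pr}\le CB$ with $h^4=A$.*

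In particular, two bandwidths attain both minimax rates at once. For bounded $M$, a window of order $r_n/\rho_n$ is necessary and sufficient for this. Such a window is polynomially wider than the usual bandwidth $\rho_n^{1/4}$.

## 5. Examples

Under Assumption 1, DDR can still obtain optimal probabilities by giving up the optimal density. We now give two models in which this option disappears. The results concern a narrower family of estimators.

**Assumption 2.** *The estimator is $\hat f(z|x)=a(x)g(z|x)$ for a single fit $g$ with window $w\le1/2$ and a possibly data-dependent $a(x)\in[1/2,2]$. Its risk $R_{\rm den}$ is finite.*

With a compactly supported kernel, this includes the estimator analyzed in the DDR consistency theorem. It also includes clipping and normalization if the normalizing constant is kept in $[1/2,2]$, because clipping can be absorbed into $g$. It excludes sharpening and shared cross-validation.

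### 5.1 Abrupt Changes in a Covariate

Response to treatment can change abruptly with a biomarker. Let $X$ be uniform on $[0,1]$ and $L\ge1$. Let $\mathcal V$ contain the densities with $f\le L$ and $|\partial_z^2f|\le L$ for which each $f(z|\cdot)$ has total variation at most $L$. In ordinary regression under bounded variation, non-linear methods achieve $n^{-2/3}$, whereas linear ones achieve only $n^{-1/2}$ (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998).

**Theorem 3.** *Under Assumption 2 with $w\ge n^{-1/2}$, we have $R_{\rm pr}\ge c\,(n\sqrt w)^{-2/3}$ over $\mathcal V$. Conversely, if $n^{-1/2}\log n\le h\le n^{-1/9}$, then DDR with Haar thresholding has $R_{\rm pr}\le C(n\sqrt h)^{-2/3}(\log n)^{1/3}$.*

A non-linear regressor thus loses part of its advantage inside DDR, and it loses all of it at $h=n^{-1/2}$.

### 5.2 Irrelevant Covariates

The first simulation of Strobl and Visweswaran (2019) has one relevant Gaussian covariate. Accordingly, let $X\sim\mathcal N(0,I_p)$ and $\mathcal S=\{\varphi(z-\beta x_j):|\beta|\le1,\ j\le p\}$. Least squares on the best single covariate has error of order $\log p/n$ (Raskutti et al., 2011).

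**Theorem 4.** *Under Assumption 2 with $p\ge w^{-2}$, we have $R_{\rm pr}\ge c\min\{1,\log p/(nw)\}$ over $\mathcal S$.*

## 6. Conclusion

We showed that the locality of DDR limits its accuracy, whichever regressor it uses. Over Hölder classes, compactly supported kernels force a trade-off between densities and probabilities that survives cross-validation and sharpening. A second run with a wider kernel removes the trade-off. We do not know whether the factor $\log(2M)$ is needed, or whether Theorems 3 and 4 extend to sharpened estimators.

## 7. Appendix

Let $\psi(z)=\operatorname{sign}(z)$ on $[-1,1]$. This function is orthogonal to $1$ and $\varphi$. Splitting $[-1,1]$ at zero gives
$$\mathbb E\int\langle\psi,\hat f(\cdot|x)-f(\cdot|x)\rangle^2d\mathbb P_X(x)\le4R_{\rm pr}.\tag{2}$$
The function
$$\gamma(t)=\langle\psi,\varphi(\cdot-t)\rangle=2e^{-t^2/2}\int_0^1\varphi(z)\sinh(zt)\,dz$$
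is odd and is non-negative for $t\ge0$. Since $\sinh y\ge y$ for $y\ge0$, it satisfies $\gamma(t)\ge t/4$ on $[0,1/2]$.

### 7.1 Proofs of Theorem 1 and Corollary 1

We compare two runs of the estimator on models with opposite effects at one patient. The difference of their fits behaves like noise in $z$, so it is nearly orthogonal to $\psi$. This property does not depend on scale, which lets us handle the oracle refinements.

Lemma 1 is in the spirit of Carlen et al. (2004), and Lemma 2 uses the conditioning device of Marton (1986).

**Lemma 1.** (Windows share little information) *Let $P$ be a product law on $\mathbb R^d$ and $Q$ any law. Let $P^z,Q^z$ be the corresponding laws of $\mathbf Y^{z,v}$. Then*
$$\int_{-1}^1\mathrm{KL}(Q^z\|P^z)\,dz\le6v\,\mathrm{KL}(Q\|P).$$

*Proof.* Assume that $\mathrm{KL}(Q\|P)<\infty$. Take a finite partition $(I_j)$ of $\mathbb R$, and let the superscript $j$ denote blanking outside $I_j$. We claim that
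$$\sum_j\mathrm{KL}(Q^j\|P^j)\le3\,\mathrm{KL}(Q\|P).\tag{3}$$

First let $d=1$ and discard the $P$-null cells. Put $\alpha_j=P(I_j)$, $\Delta_j=Q(I_j)-\alpha_j$ and $\pi_j=\alpha_j+t\Delta_j$. Define
$$F(t)=\sum_j(1-\pi_j)\log\frac{1-\pi_j}{1-\alpha_j},\qquad F_0(t)=\sum_j\pi_j\log\frac{\pi_j}{\alpha_j}.$$
The left side of (3) equals $\mathrm{KL}(Q\|P)+F(1)$. Both functions vanish at zero along with their first derivatives. Their second derivatives are $F''=\sum_j\Delta_j^2/(1-\pi_j)$ and $F_0''=\sum_j\Delta_j^2/\pi_j$.

The terms of $F''$ with $\pi_j\le1/2$ sum to at most $F_0''$. At most one term remains. It is also at most $F_0''$ by Cauchy–Schwarz, since $\Delta_j=-\sum_{l\ne j}\Delta_l$. Hence $F(1)\le2F_0(1)\le2\,\mathrm{KL}(Q\|P)$.

For general $d$, the chain rule and convexity give
$$\mathrm{KL}(Q^j\|P^j)\le\sum_i\mathbb E_Q\,\mathrm{KL}\big(Q(Y_i^j\in\cdot\mid Y_1,\dots,Y_{i-1})\,\|\,P_i^j\big).$$
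Sum over $j$, apply the case $d=1$ and use the chain rule again to get (3).

Finally, the windows centered at $z_0+2vj$, $j\in\mathbb Z$, are disjoint. Apply (3) to those with centers in $[-1,1]$ and the complement of their union. Then integrate over $z_0\in[0,2v)$. ∎

**Lemma 2.** (Locality $\Rightarrow$ concentration) *Let $P$ be a product law and $\zeta(z)$ a function of $z$ and $\mathbf Y^{z,v}$. If $|\zeta|\le1$ and $\int_{-1}^1\mathbb E_P\zeta^2dz\le\mu$, then*
$$P\Big(\Big|\int_{-1}^1(\zeta-\mathbb E_P\zeta)\,dz\Big|\ge\mu/2\Big)\le2e^{-\mu/(96v)}.$$

*Proof.* Let $\mathcal A$ be the upper deviation event, assume $P(\mathcal A)>0$, and put $Q=P(\cdot|\mathcal A)$. The variational formula for KL and the bound $e^y\le1+y+y^2$ for $|y|\le1$ give
$$\tfrac14\big(\mathbb E_Q\zeta(z)-\mathbb E_P\zeta(z)\big)\le\mathrm{KL}(Q^z\|P^z)+\tfrac1{16}\mathbb E_P\zeta(z)^2 .$$
Integrating and applying Lemma 1 yields $\mu/8\le6v\log(1/P(\mathcal A))+\mu/16$. Repeat with $-\zeta$. ∎

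**Lemma 3.** (Scale-free orthogonality) *Let $\mathbf Y,\mathbf Y'$ be independent with the same product law, and let $\mu>0$. Let $G(z;\mathbf Y)$ be a real function of $z$ and $\mathbf Y^{z,v}$, and put $D(z)=G(z;\mathbf Y)-G(z;\mathbf Y')$. There is an event $\mathcal E$ of probability at least $1-8e^{-\mu/(96v)}$ on which every $V\in L^2[-1,1]$ that equals $D$ outside a set of measure at most $\mu/4$ satisfies*
$$|\langle\phi,V\rangle|\le7\sqrt\mu\,\|V\|\qquad\text{for }\phi\in\{1,\varphi,\psi\}.$$

*Proof.* Suppose first that $\mathbb E|\{z\in[-1,1]:D(z)\ne0\}|>\mu$. By dominated convergence, there is a deterministic $\tau>0$ for which the truncation $W$ of $D/\tau$ to $[-1,1]$ has $\mathbb E\|W\|^2=\mu$. Symmetry gives $\mathbb EW(z)=0$. Let $\mathcal E$ be the event that
$$\big|\|W\|^2-\mathbb E\|W\|^2\big|\le\mu/2\quad\text{and}\quad|\langle\phi,W\rangle|\le\mu/2\ \text{ for all three }\phi .$$
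Lemma 2, applied to the vector $(\mathbf Y,\mathbf Y')$ with $\zeta=W^2$ and $\zeta=\phi W$, gives the probability bound.

On $\mathcal E$, the set $\{|D|>\tau\}$ has measure at most $3\mu/2$. Thus $V=\tau W$ outside a set of measure at most $2\mu$, and
$$|\langle\phi,V\rangle|\le\tau\mu/2+2\tau\mu+\sqrt{2\mu}\,\|V\|.$$
We also have $\|V\|^2\ge\tau^2\int_{\{V=D\}}W^2\ge\tau^2\mu/4$. Hence $\tau\mu\le2\sqrt\mu\|V\|$, which proves the claim.

In the remaining case, define $\mathcal E$ in the same way with $W=\operatorname{sign}D$. On $\mathcal E$, the function $V$ vanishes outside a set of measure at most $2\mu$, and Cauchy–Schwarz finishes the proof. ∎

**Proof of Theorem 1.**

*Step 1: the models.* Put $\delta=160\sqrt B$. The hypotheses imply $B\le c^2$, so $\delta$ is as small as we wish. Split $[0,1]^p$ into $N=k^p$ equal cubes, where $k=\lfloor c_1\delta^{-1/s}\rfloor$. Take a smooth $u$ with values in $[0,1]$ and compact support in $(0,1)^p$, such that $u=1$ on a set of volume at least $1/2$. Let $u_j$ be its rescaled copy on cube $j$, and call $\{u_j=1\}$ the *core* of that cube.

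For small $c_1\le1$, every $m_\sigma=\delta\sum_j\sigma_ju_j$ with $\sigma\in\{\pm1\}^N$ has $\|m_\sigma\|_{C^s}\le1$. Draw $\sigma$ uniformly and take $f(z|x)=\varphi(z-m_\sigma(x))$. Set
$$q=\lceil4\log(2M)\rceil,\qquad\kappa=qn\delta^2/N .$$
We have $q\le N$ for small $c$. Since $B\ge r_n$, we also have $q\le\kappa\le CqnB^{1+p/(2s)}$.

Define the loss at $x$ by
$$\mathcal L(x)=\frac{\|\hat f(\cdot|x)-f(\cdot|x)\|^2}{A}+\frac{\langle\psi,\hat f(\cdot|x)-f(\cdot|x)\rangle^2}{4B}+\frac{w_{\hat\lambda}}{w}.$$
By (2), $\int\mathbb E\mathcal L(x)dx\le3$. We can therefore fix a set $\mathcal J$ of $q$ cubes such that $\mathbb E\mathcal L(x)\le6$ when $x$ is drawn uniformly from their cores, independently of everything else. Let $j$ be the cube containing this $x$. Call a run *good* if $\mathcal L(x)\le96$. By Markov's inequality, a run fails to be good with probability at most $1/16$.

*Step 2: a second run.* Let $\mathcal C$ consist of the covariates, the seed and the signs outside $\mathcal J$. Given $(\mathcal C,\hat\lambda)$, draw a conditionally independent copy $(\sigma'_{\mathcal J},\mathbf Y')$ of $(\sigma_{\mathcal J},\mathbf Y)$. The second run has the same law as the first and selects the same $\hat\lambda$ almost surely. We mark its quantities with primes.

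Let $t_l=\mathbb E[\sigma_l|\mathcal C,\hat\lambda]$. The signs in $\mathcal J$ are independent and uniform given $\mathcal C$. Pinsker's inequality and subadditivity of entropy thus give
$$\sum_{l\in\mathcal J}\mathbb Et_l^2\le2I(\sigma_{\mathcal J};\hat\lambda\mid\mathcal C)\le2\log M\le q/2 .$$
Hence $\mathbb P(\sigma_j\ne\sigma_j')=(1-\mathbb Et_j^2)/2\ge1/4$.

*Step 3: change of measure.* Let $P_0$ be the law of $\mathbf Y$ given $\mathcal C$ when the signs in $\mathcal J$ are replaced by zero. It is a product law. Let $Q$ be the actual law of $\mathbf Y$ given $(\mathcal C,\hat\lambda)$. By convexity and the formula for the Gaussian divergence,
$$\mathbb E\,\mathrm{KL}(Q\|P_0)=I(\mathbf Y;\hat\lambda\mid\mathcal C)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\mathbf Y|\mathcal C)\,\|\,P_0\big)\le\log M+\frac{n\delta^2q}{2N}\le\kappa .$$

Put $\mu=C_2(w\kappa+A)$ for a large constant $C_2$. Given $(x,\mathcal C,\hat\lambda)$, let $\mathcal E$ be the event of Lemma 3 for the law $P_0$ and $G=g_{\hat\lambda}(\cdot|x)$. The pair $(\mathbf Y,\mathbf Y')$ has conditional law $Q^{\otimes2}$. Data processing gives
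$$Q^{\otimes2}(\mathcal E^c)\log\frac1{P_0^{\otimes2}(\mathcal E^c)}\le2\,\mathrm{KL}(Q\|P_0)+\log2 .$$
For large $C_2$, it follows that
$$\mathbb P(\mathcal E^c,\ w_{\hat\lambda}\le96w)\le\frac{2\kappa+\log2}{C_2\kappa/96^2-\log8}\le\frac1{16}.$$
A good run has $w_{\hat\lambda}\le96w$. With probability at least $1/4-3/16>0$, therefore, both runs are good, $\sigma_j\ne\sigma_j'$ and $\mathcal E$ holds. Fix such an outcome and suppress $x$.

*Step 4: undoing the refinements.* The true densities in the two runs are $\varphi(\cdot\mp\delta)$. Since $\varphi$ is $1/4$-Lipschitz and $B\le A$, both $\|\hat f-\varphi\|$ and $\|\hat f'-\varphi\|$ are at most $70\sqrt A$. The set where either estimate is non-positive thus has measure at most $2\cdot70^2A/\varphi(1)^2\le\mu/4$. Outside this set the positive part is inactive, so $D$ agrees with
$$V=\frac{\hat f-b}{a}-\frac{\hat f'-b'}{a'} .$$
Put
$$U=\frac{\hat f-\varphi}{a}-\frac{\hat f'-\varphi}{a'},$$
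and let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{1,\varphi\}$. Then $V-U$ lies in this span, and Lemma 3 gives $\|\Pi V\|\le C\sqrt\mu\|V\|$.

Suppose that $\mu\le\mu_0$, for an absolute constant $\mu_0$ that ensures $\|\Pi V\|\le\|V\|/2$. Because $V-\Pi V=U-\Pi U$, we get $\|V\|\le2\|U\|$. Applying Lemma 3 with $\phi=\psi$ now gives
$$|\langle\psi,U\rangle|=|\langle\psi,V\rangle|\le14\sqrt\mu\,\|U\|\le980\sqrt{\mu A}\,\Big(\frac1a+\frac1{a'}\Big).$$

On the other hand, $\langle\psi,\hat f\rangle$ lies within $\sqrt{384B}\le\delta/8$ of $\sigma_j\gamma(\delta)$, and $\langle\psi,\hat f'\rangle$ lies within $\delta/8$ of $-\sigma_j\gamma(\delta)$. Since $\gamma(\delta)\ge\delta/4$, we get
$$|\langle\psi,U\rangle|\ge\frac\delta8\Big(\frac1a+\frac1{a'}\Big).$$
The oracle scales cancel, and we obtain $B\le C\mu A$. The same inequality holds when $\mu>\mu_0$, because $B\le A$.

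We have shown that $B\le CA(w\kappa+A)$ with $C$ independent of $c$. For small $c$, the hypothesis $A^2\le c^2B$ lets us absorb the last term. Hence $B\le CAw\,qnB^{1+p/(2s)}$, which is the claim. ∎

**Proof of Corollary 1.** Jensen's inequality gives $\mathbb E\hat h\le A^{1/4}$. If $A\le c\sqrt B$, apply Theorem 1 with $w=A^{1/4}$. Otherwise, note that the condition on $M$ forces $B\le1$. Then $A^{5/4}\ge c^{5/4}B$, and the claim follows from $nB^{1+p/(2s)}\ge1$. ∎

### 7.2 Proof of Theorem 2

Let $\|\cdot\|_X$ be the norm of $L^2(\mathbb P_X)$. For $h\le1$, uniformly in $z\in\mathbb R$ and in $I$, we have
$$\mathbb E\big\|(\hat g_{h,k}-K_h*f)(z|\cdot)\big\|_X^2\le C\Big(k^{-2s}+\frac{k^p}{nh}\Big),\tag{4}$$
$$\mathbb E\Big\|\int_I(\hat g_{h,k}-K_h*f)\,dz\Big\|_X^2\le C\Big(k^{-2s}+\frac{k^p}{n}\Big).\tag{5}$$
Indeed, both regression targets have bounded $C^s$ norm, which gives the bias terms. There are $O(k^p)$ coefficients. The response in (4) has conditional second moment at most $C/h$, while the response $\int_IK_h(z-Y)dz$ in (5) is bounded. This gives the variance terms.

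Taylor expansion of $f$ and of its distribution function also gives
$$|K_h*f-f|\le Ch^2,\qquad\Big|\int_I(K_h*f-f)\,dz\Big|\le Ch^3.\tag{6}$$

(a) Take $k_1=\lceil A^{-1/(2s)}\rceil$, $k_2=\lceil B^{-1/(2s)}\rceil$ and
$$h=\frac1{nA^{1+p/(2s)}},\qquad H=\frac1{nAB^{p/(2s)}} .$$
The hypotheses imply $h\le H\le B/A\le1$ and $h^4\le A$. By (4) and (6), the error $e=\hat g_{h,k_1}-f$ satisfies $\sup_z\mathbb E\|e(z|\cdot)\|_X^2\le CA$. Now
$$\tilde f-f=(\hat g_{H,k_2}-K_H*f)+(e-K_H*e).$$
The first term contributes at most $CA$ to $R_{\rm den}$ by (4), and at most $CB$ to $R_{\rm pr}$ by (5). The second contributes at most $CA$ to $R_{\rm den}$. Its integral over $I$ equals $\int(1_I-K_H*1_I)\,e\,dz$, where the weight is bounded and vanishes outside a set of measure $4H$. It therefore contributes at most $CH^2A\le CB$ to $R_{\rm pr}$.

(b) Take $h=A^{1/4}$ and $k=\lceil B^{-1/(2s)}\rceil$. Then $B\le\rho_n\le A$ and $h^5=B^{-p/(2s)}/n\le B$. Substitute into (4)–(6). ∎

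For completeness, we recall why $r_n$ and $\rho_n$ cannot be improved. Both bounds follow from Assouad's lemma (Tsybakov, 2009, Theorem 2.12). For $r_n$, use the models $m_\sigma$ with $\delta^2\asymp r_n$. For $\rho_n$, use
$$\varphi(z)+c\delta\sum_{j}\sum_{0\le l<\lfloor\delta^{-1/2}\rfloor}\sigma_{jl}\,u_j(x)\,v(z/\sqrt\delta-l)$$
with $\delta^2\asymp\rho_n$, where $v\ne0$ is smooth, has mean zero and is supported in $(0,1)$. In both families, changing one sign gives a bounded $n$-sample divergence.

### 7.3 Proofs of Theorems 3 and 4

The Chapman–Robbins (1951) inequality bounds a change of expectation using a $\chi^2$ divergence, which grows exponentially with the signal strength. We show that an area behaves much better: the exponent shrinks by the factor $w$.

**Lemma 4.** (Change of expectation for areas) *Let $P$ and $Q$ be the sample laws under $f=\varphi(z-m(x))$ and $\bar f=\varphi(z-\bar m(x))$, with the same covariate distribution and $|m|\le1$. Put $\kappa=n\|m-\bar m\|_X^2$ and let $w\le1/2$. Let $S=\int_{-1}^1\zeta(z)dz$, where $\zeta(z)$ is a function of $z$, the covariates, the seed and $\mathbf Y^{z,w}$. If $\int\mathbb E|\zeta|dz<\infty$ under both laws, then for an absolute constant $C_0$,*
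$$(\mathbb E_QS-\mathbb E_PS)^2\le C_0\,\kappa\,e^{C_0w\kappa}\,\mathbb E_PS^2 .$$

*Proof.* Let $O=\{y:|y|>3\}$. For an interval $I\subset[-3,3]$, define
$$\ell_I(x,y)=\frac{\bar f(y|x)-f(y|x)}{f(y|x)}1_I(y)-\frac{\int_I(\bar f-f)(z|x)dz}{\int_Of(z|x)dz}1_O(y),\qquad\Lambda_I=\prod_{i=1}^n\big(1+\ell_I(X_i,Y_i)\big)-1 .$$
The function $\ell_I$ is bounded and has $P$-mean zero given $x$. It also satisfies
$$|\ell_I(x,y)|\le C|m(x)-\bar m(x)|\,\big(1_I(y)+|I|\,1_O(y)\big).\tag{7}$$

Fix $z\in[-1,1]$, and condition under $P$ on the covariates, the seed and $\mathbf Y^{z,w}$. The conditional mean of each $\ell_I(X_i,Y_i)$ depends on $I$ only through $I\cap(z-w,z+w)$. By independence, so does the conditional mean of $\Lambda_I$. It is zero when $I$ misses the window. When $I$ contains the window, it is the likelihood ratio of the censored data minus one.

Cover $[-1-w,1+w]$ by consecutive disjoint intervals $J_1,\dots,J_d\subset[-3,3]$ of length $2w$. With $J_0=J_{d+1}=\emptyset$, put
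$$\Gamma=\sum_{j=0}^d\Lambda_{J_j\cup J_{j+1}}-\sum_{j=1}^d\Lambda_{J_j}.$$
Every window lies in some $J_k\cup J_{k+1}$. After conditioning, the terms for $J_{k-1}\cup J_k$ and $J_{k+1}\cup J_{k+2}$ cancel those for $J_k$ and $J_{k+1}$. Only the term for $J_k\cup J_{k+1}$ survives. Hence $\mathbb E_P[\Gamma\zeta(z)]=\mathbb E_Q\zeta(z)-\mathbb E_P\zeta(z)$, and integration gives
$$\mathbb E_P[\Gamma S]=\mathbb E_QS-\mathbb E_PS .$$

It remains to bound $\mathbb E_P\Gamma^2$. We have
$$|\mathbb E_P\Lambda_I\Lambda_{I'}|=|(1+\mathbb E_P\ell_I\ell_{I'})^n-1|\le ye^y,\qquad y=n|\mathbb E_P\ell_I\ell_{I'}|.$$
By (7), $y\le Cw\kappa$ for the $O(1/w)$ overlapping pairs of intervals in $\Gamma$. For the $O(1/w^2)$ disjoint pairs, $y\le Cw^2\kappa$. Thus $\mathbb E_P\Gamma^2\le C_0\kappa e^{C_0w\kappa}$, and Cauchy–Schwarz finishes the proof. ∎

Below we write $\hat S(x)=\langle\psi,\hat f(\cdot|x)\rangle$ and $S(x)=\langle\psi,g(\cdot|x)\rangle=\hat S(x)/a(x)$. In a Gaussian model, $\hat S(x)$ estimates $\gamma(m(x))$. Assumption 2 supplies the integrability required by Lemma 4 for almost every $x$.

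**Proof of Theorem 3.**

*Lower bound.* Put $l=\lceil1/w\rceil$, $k=\lceil(nw^2)^{1/3}\rceil$ and $\delta=1/(2k)$. Split $[0,1]$ into $k$ equal blocks of $l$ equal cells. Independently in each block, let $m$ vanish with probability $1/2$. Otherwise let $m$ equal $\delta$ on one uniformly chosen cell and vanish on the others. The total variation of $m$ is at most one, so $\varphi(z-m(x))\in\mathcal V$.

Fix $x$ and condition on $m$ outside the block of $x$. Let $e_0$ be the mean squared error of $\hat S(x)$ when $m$ vanishes on this block. Let $e_1$ be that error when the cell of $x$ is chosen. Since $1/2\le a\le2$, the corresponding expectations satisfy
$$\mathbb E_0S(x)^2\le4e_0,\qquad\mathbb E_1S(x)\ge\gamma(\delta)/2-2\sqrt{e_1}.$$
The two models have $\kappa=n\delta^2/(kl)\le1/w$. Lemma 4 therefore gives $\delta^2\le C(e_1+le_0)$.

The conditional Bayes error at $x$ is at least $e_0/2+e_1/(2l)\ge c\delta^2/l$. Integrating and using (2), we obtain
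$$R_{\rm pr}\ge cw/k^2\ge c\,n^{-2/3}w^{-1/3}.$$

*Upper bound.* Use the kernel of Section 3.4. Let $\theta_{ji}$ be the Haar coefficients of $(K_h*f)(z|\cdot)$ at level $j$. Bounded variation gives $\sum_i|\theta_{ji}|\le C2^{-j/2}$. Estimate each coefficient by its sample average, and put
$$t=C_3\sqrt{\frac{\log n}{nh}},\qquad N_0=(nt)^{2/3},\qquad N_1=\frac{nh}{\log n}.$$
Keep the constant term and the levels $2^j\le N_0$. Soft-threshold the levels $N_0<2^j\le N_1$ at $t$, and discard the rest.

The kept part is linear in the responses, so it contributes at most $CN_0/n$ to $R_{\rm pr}$, as in (5).

At the thresholded levels, the summands have variance at most $C/h$ and are bounded by $C\sqrt{N_1}/h$. For large $C_3$, Bernstein's inequality shows that each average is within $t$ of its mean except with probability $2n^{-10}$. In that case its squared error after thresholding is at most $\min(|\theta_{ji}|,2t)^2\le2t|\theta_{ji}|$. Otherwise the squared error is at most $Cn^2$, and there are at most $2n$ such coefficients. The thresholded and discarded levels thus contribute at most $C(tN_0^{-1/2}+1/N_1)$ at each $z$.

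Adding the bias (6) gives
$$R_{\rm pr}\le C\big(N_0/n+tN_0^{-1/2}+1/N_1+h^6\big)\le Cn^{-2/3}(\log n/h)^{1/3}$$
in the stated range of $h$. ∎

**Proof of Theorem 4.** Put $S_j=\int x_jS(x)\,d\mathbb P_X(x)$, which has the form required by Lemma 4. Under $m=0$, Bessel's inequality and (2) give $\sum_j\mathbb E_0S_j^2\le16R_{\rm pr}$. Choose $j$ with $\mathbb E_0S_j^2\le16R_{\rm pr}/p$.

Now take $\bar m(x)=\delta x_j$ with
$$\delta^2=\min\Big\{1,\frac{\log p}{2(C_0+1)nw}\Big\}.$$
Since $x_j\gamma(\delta x_j)\ge0$ and $1/2\le a\le2$, Cauchy–Schwarz and (2) give
$$\mathbb E_1S_j\ge\tfrac12\mathbb E[X_j\gamma(\delta X_j)]-4\sqrt{R_{\rm pr}}\ge c\delta-4\sqrt{R_{\rm pr}},$$
where $X_j$ here denotes the $j$th coordinate of $X$. For $\kappa=n\delta^2$, we have
$$\kappa e^{C_0w\kappa}\le w^{-1}e^{(C_0+1)w\kappa}\le\sqrt p\cdot\sqrt p=p .$$
Lemma 4 then yields $|\mathbb E_1S_j|\le C\sqrt{R_{\rm pr}}$. We conclude that $R_{\rm pr}\ge c\delta^2$. ∎
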